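# The Breakdown Point of Generalized S-Estimators When Entries Are Missing Completely at Random

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized S-estimators (GSE) extend the S-estimators of multivariate location and scatter to incomplete data. If outliers lose entries completely at random, just as clean cases do, then discarding every incomplete case gives an estimator with asymptotic breakdown point 1/2. We ask whether this value survives when GSE puts the incomplete cases to use, and show that it does not. We consider $p$-variate normal models with a well conditioned correlation matrix, in which each entry is deleted independently with a fixed probability $\alpha$, and we let $p\to\infty$. With the initial estimator held at the true covariance matrix, the asymptotic breakdown point of GSE has exact order $1/p$ for Tukey's bisquare loss and exact order $p^{-1/2}$ for Rocke's loss. In the same setting, a lower bound on the eigenvalues of the fitted correlation matrix restores a limiting breakdown point of at least $(1-\alpha)/2$. For the bisquare loss we also treat any initial estimator that stays within a constant factor of the true covariance matrix. A contamination fraction of order $1/p$ can then force every solution to have an error exponential in $p$.

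## 1 Introduction

For complete data, S-estimators of multivariate location and scatter have asymptotic breakdown point 1/2 in every dimension (Davies, 1987; Lopuhaä and Rousseeuw, 1991). This is their main advantage over monotone M-estimators, whose breakdown point is at most of order $1/p$ (Maronna, 1976; Dümbgen and Tyler, 2005). Danilov, Yohai and Zamar (2012) noted that several procedures for incomplete data share the weakness of M-estimators, and they introduced *generalized S-estimators* (GSE). They proved that GSE is consistent under elliptical models when data are missing completely at random (MCAR). Its robustness was assessed by simulation and examples.

We consider a mild way of combining outliers with missing data. Cases are drawn from a contaminated distribution, and entries are then deleted at random, so that outliers have no control over which of their entries are seen. The complete cases are again a sample from the contaminated distribution. An S-estimator applied to them therefore has asymptotic breakdown point 1/2, however much data it wastes. *Can using the incomplete cases lower the breakdown point?*

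We show that it can, and we find the exact order in high dimension. Suppose that the model is normal with a well conditioned correlation matrix, that entries are deleted independently at a fixed positive rate, and that the initial estimator equals the true covariance matrix. Then the bisquare GSE has breakdown point of order $1/p$. With Rocke's dimension dependent loss the order is $p^{-1/2}$.

We know of no published breakdown result for GSE, although it is the second step of the procedure of Agostinelli et al. (2015). The closest work is that of Leung, Yohai and Zamar (2017). They observed in simulations that GSE loses robustness as $p$ grows, and proposed a generalized Rocke estimator as a remedy. The effect they address was found for complete data by Rocke (1996). There it increases the bias but leaves the breakdown point at 1/2. Our proof uses his insight that an S-estimator with a fixed loss acts on high-dimensional normal data much like the Gaussian maximum likelihood estimator.

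Breakdown points of order $1/p$ also occur under cellwise contamination (Alqallaf et al., 2009; Raymaekers and Rousseeuw, 2024). In those results at least half of the cases are altered, whereas here the fraction of altered cases tends to zero. Hu and Reingold (2020) and Ma et al. (2024) obtain error bounds for mean estimation when outliers may choose their own missingness patterns.

Section 2 fixes the notation. Section 3 states the results for GSE and explains how the outliers act. Section 4 shows that an eigenvalue constraint removes the decay. All proofs are in the Supplemental Material, which follows the references.

## 2 Notation

Let $\mathbf x$ have distribution $F$ on $R^p$. The *pattern* $u\subset\{1,\dots,p\}$ is the set of observed coordinates, and $q$ is its size. We assume that $u$ is independent of $\mathbf x$ and contains each coordinate independently with probability $t=1-\alpha$, where $0<\alpha<1$ is fixed.

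A subscript $u$ denotes the corresponding subvector or principal submatrix. We write $|A|$, $\|A\|$ and $\|A\|_F$ for the determinant, operator norm and Frobenius norm. Inequalities between symmetric matrices refer to the positive semidefinite order.

Given a loss function $\rho$, define $c_q$ by $E\rho(\chi^2_q/c_q)=1/2$, and put $c_0=0$. Let $\Omega$ be a positive definite initial scatter matrix. For $\theta=(\mathbf m,\Sigma)$ set

$$D_u(\mathbf x,\theta)=\left(\frac{|\Sigma_u|}{|\Omega_u|}\right)^{1/q}(\mathbf x_u-\mathbf m_u)'\Sigma_u^{-1}(\mathbf x_u-\mathbf m_u),$$

$$L_F(\theta,s)=E\left[c_q\left\{\rho\left(\frac{D_u(\mathbf x,\theta)}{s\,c_q}\right)-\frac12\right\}\right],\qquad S_F(\theta)=\inf\{s>0:L_F(\theta,s)\le0\}.\tag{1}$$

These quantities depend on $\Sigma$ only through its shape. We identify proportional matrices and take as parameter space
$$\Theta=\{(\mathbf m,\Sigma):\Sigma>0,\ |\Sigma|=1\}.$$
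The *GSE functional* is any minimizer of $S_F$ over $\Theta$. This is the population version of equations (6) and (7) of Danilov et al. (2012). The size of the scatter matrix is fixed afterwards by an M-scale and plays no part here.

Let $F_0=N(\mathbf m_0,\Sigma_0)$, $\theta_0=(\mathbf m_0,\Sigma_0)$ and

$$\mathcal F_\varepsilon=\{(1-\varepsilon)F_0+\varepsilon H:\ H\text{ a distribution on }R^p\}.$$

We say that GSE *resists* $\varepsilon$ if there is a compact set $\mathcal C\subset\Theta$ such that, for every $F\in\mathcal F_\varepsilon$, the set of minimizers of $S_F$ is a nonempty subset of $\mathcal C$. The *asymptotic breakdown point* $\varepsilon_p^*$ is the supremum of the resisted values.

## 3 Breakdown Point of GSE

### 3.1 Assumptions

The loss may depend on $p$. The number $\gamma$ below measures the width of the interval over which it rises from 0 to 1.

**Assumption A.** There are constants $C,b>0$ and numbers $\gamma=\gamma_p\in[1/(C\sqrt p),1]$ such that

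1. $\rho$ is nondecreasing, $\rho(0)=0$, and $\rho(z)=1$ for $z\ge C$;
2. $\rho$ is differentiable, $\rho'\le C/\gamma$, and $\rho'$ is Lipschitz with constant $C/\gamma^2$;
3. $c_q/q\to1$ as $p\to\infty$ with $q/p$ bounded away from zero;
4. $\gamma E\rho'(\chi_q^2/(sc_q))\to b$ as $p\to\infty$ with $q/p\to t$ and $(s-1)/\gamma\to0$.

Multiplying the argument of $\rho$ by a constant does not change GSE. Tukey's bisquare loss can thus be written $\rho(z)=1-(1-\tau z)_+^3$ with $\tau=1-2^{-1/3}$. By the law of large numbers it satisfies Assumption A with $\gamma=1$ and $b=\rho'(1)$.

The loss of Leung et al. (2017) is $\rho(z)=\varphi((z-1)/\gamma)$. Here $\varphi(y)=1/2+y(3-y^2)/4$ on $[-1,1]$, $\varphi$ is constant on either side, and $\gamma\sim z_{0.95}\sqrt{2/p}$, where $z_{0.95}$ is the normal quantile. The central limit theorem and the symmetry of $\varphi$ give $c_q=q+o(\sqrt p)$. Assumption A then holds with $b=E\varphi'(Z/(z_{0.95}\sqrt t))$, for $Z$ standard normal.

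**Assumption B.** The eigenvalues of the correlation matrix of $\Sigma_0$ lie in $[1/\kappa,\kappa]$, where $\kappa$ does not depend on $p$.

The constants in the theorems depend only on $\alpha$, $\kappa$ and the family of losses.

### 3.2 Order of the Breakdown Point

We first give GSE an ideal initial estimator, which equals $\Sigma_0$ whatever the contamination.

**Theorem 1** *Suppose that Assumptions A and B hold and $\Omega=\Sigma_0$. There are positive constants $C_1$, $C_2$ and $p_0$ such that, for $p\ge p_0$,*

$$\frac{C_1}{\gamma p}\le\varepsilon_p^*\le\frac{C_2}{\gamma p}.$$

*Moreover, for $p\ge p_0$, $\varepsilon\ge C_2/(\gamma p)$ and every compact $\mathcal C\subset\Theta$, there is $F\in\mathcal F_\varepsilon$ such that $S_F$ has no minimizer in $\mathcal C$.*

Thus $\varepsilon_p^*$ has order $1/p$ for the bisquare loss and $p^{-1/2}$ for Rocke's loss. This holds for every fixed $\alpha$, even when $\Sigma_0=I$.

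**Remark 1** The proof produces $\theta'$ and $s'$ with $L_F(\theta',s')<0<\min_{\mathcal C}L_F(\cdot,s')$. By the uniform law of large numbers on $\mathcal C$, the same inequalities eventually hold for samples from $F$, with probability one. The sample GSE with $\Omega=\Sigma_0$ then has no solution in $\mathcal C$.

**Remark 2** The theorem determines the order only. We make no attempt to obtain useful values of $C_2$ and $p_0$, so the result does not conflict with the good behavior reported for $p=10$. It concerns the minimizers that define GSE, and we do not analyze any particular algorithm.

### 3.3 Other Initial Estimators

In practice $\Omega$ depends on $F$. For a fixed loss we then obtain an exponentially large error in place of an unbounded one.

**Theorem 2** *Suppose that Assumption A holds with $\gamma=1$ and that Assumption B holds. There are constants $C_3$ and $p_0$ with the following property. Let $p\ge p_0$ and $\varepsilon\ge C_3/p$, and let $\Omega=\Omega(F)$ satisfy $\Sigma_0/\kappa\le\Omega(F)\le\kappa\Sigma_0$ on $\mathcal F_\varepsilon$. Then for some $F\in\mathcal F_\varepsilon$ no minimizer of $S_F$ satisfies both*

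$$\operatorname{cond}(\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2})\le t^{-p/2}\quad\text{and}\quad\|\Sigma_0^{-1/2}(\mathbf m-\mathbf m_0)\|\le t^{-p/2},\tag{2}$$

*where $\operatorname{cond}$ denotes the condition number.*

### 3.4 How the Outliers Act

We describe the idea of the proof informally. Placing outliers on a hyperplane is not enough. A singular matrix fits them exactly only in the patterns that see the singularity, and in each such pattern it rejects the clean cases, which are the majority. The pressure towards a singular matrix must come from patterns in which nothing is singular.

We use three groups of outliers.

- The first inflates the variances of $k$ coordinates, in all directions except that of their sum. The fit becomes nearly singular, while most of its marginals remain well conditioned.
- The second is similar but has a gross error in the first coordinate, so it is rejected unless that coordinate is missing. Patterns with more missing entries now appear, on average, to have a larger scale. The best way to reconcile the patterns is to give the sum a *negative* variance.
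- The third is a distant point on the limiting hyperplane.

Clean cases with all $k$ coordinates observed oppose this movement, but they have probability $t^k$. A weak coupling with the other $p-k$ coordinates keeps their opposition bounded. The fit is driven exponentially close to a singular matrix, and the third group makes the last step profitable. The number $k$ does not depend on $p$, which is why no logarithmic factor appears in Theorem 1.

## 4 GSE with Constrained Correlations

Raymaekers and Rousseeuw (2024) prevent implosion of their cellwise estimator by bounding its eigenvalues from below. The same device works here. For $0<\delta\le1/\kappa$, let $\Theta_\delta$ be the set of $\theta\in\Theta$ whose correlation matrix has all eigenvalues at least $\delta$. It contains $\theta_0$.

**Theorem 3** *Suppose that Assumptions A and B hold and $\Omega=\Sigma_0$. If $S_F$ is minimized over $\Theta_\delta$, the resulting breakdown point satisfies $\liminf_{p\to\infty}\varepsilon_p^*\ge(1-\alpha)/2$.*

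The decay in Theorem 1 is therefore due entirely to nearly singular correlation matrices. The constrained estimator remains location and scale equivariant, but it requires a lower bound for the smallest eigenvalue of the true correlation matrix.

---

# Supplemental Material

## 1 Preliminary Lemmas

**Notation.** The functional is equivariant under translations and coordinatewise rescalings, and we take $\mathbf m_0=\mathbf 0$. Except in the proof of Theorem 2, $\Omega=\Sigma_0$.

A pattern is *typical* if $|q-tp|\le p^{2/3}$. By Hoeffding's inequality the other patterns have probability at most $2\exp(-2p^{1/3})$. Since $c_q$ increases with $q$, we have $c_q\le 2p$ for large $p$. The function $L_F$ is continuous, and nonincreasing in $s$. Hence $\{S_F\le s\}=\{L_F(\cdot,s)\le0\}$, and this set is closed.

Put $\psi(x)=x-1-\log x$. For $Z\sim N(\mathbf 0,I_q)$, a positive definite matrix $A$ and $\mu\in R^q$, define

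$$\Phi(A,\mu)=\frac{\gamma c_q}{b}\,E\left\{\rho\left(\frac{(Z-\mu)'A(Z-\mu)}{sc_q}\right)-\rho\left(\frac{\|Z\|^2}{sc_q}\right)\right\},$$

$$\Delta(A,\mu)=\operatorname{tr}A-q+\mu'A\mu.$$

If $|A|=1$, then $\Delta=\sum_i\psi(\lambda_i(A))+\mu'A\mu$, where $\lambda_i(A)$ are the eigenvalues.

**Lemma 1** *Let $|A|=1$.*

*(i) $\Phi\ge0$ for all $q\ge 1$ and $s>0$.*

*Suppose further that $q$ is typical, $s-1=o(\gamma)$ and $1\le K=o(\gamma p)$. Then the following hold uniformly.*

*(ii) If $\Delta\le K$, then $\Phi=\Delta+o(1+\Delta)$. If $\Delta>K$, then $\Phi\ge(1-o(1))K$.*

*(iii) If $\Delta\le K$, and $\dot A$ is symmetric with $\|\dot A\|_F+|\operatorname{tr}\dot A|=O(1)$, then the derivative of $\Phi$ in the direction $\dot A$ is $\operatorname{tr}\dot A+\mu'\dot A\mu+o(1+\|\mu\|^2)$.*

**Proof.** First shrink $\mu$ linearly to zero. By Anderson (1955), the standard normal measure of an ellipsoid does not decrease as its center moves straight towards the origin. So $\Phi$ does not increase.

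Next replace $A$ by $A^r$ and decrease $r$ from 1 to 0. By Cordero-Erausquin et al. (2004), the standard normal measure of $\operatorname{diag}(e^{r_1},\dots,e^{r_q})\mathcal E$ is log-concave in $(r_1,\dots,r_q)$ for every symmetric convex set $\mathcal E$. Thus $\Pr(Z'A^rZ\le z)$ is log-concave in $r$. It is largest at $r=0$, because a centered ball has the largest standard normal measure among sets of its volume. Again $\Phi$ does not increase.

The path ends at $\Phi=\Delta=0$, which proves (i). Since $\Delta$ is continuous along it, the second assertion of (ii) follows from the first.

Let $V=(Z-\mu)'A(Z-\mu)-\|Z\|^2$. The inequality $(x-1)^2\le C\{\psi(x)+\psi(x)^2\}$ gives $\|A-I\|_F=O(1+\Delta)$. Hence

$$EV^2=\Delta^2+2\|A-I\|_F^2+4\|A\mu\|^2=O((1+\Delta)^2).$$

Put $w=\gamma\rho'(\|Z\|^2/(sc_q))/(bs)$. By Assumption A, $w$ is bounded, and both $Ew$ and $E(w\|Z\|^2/q)$ tend to one. Conditioning on $\|Z\|$ gives $E(wV)=(1+o(1))\Delta$. Taylor's formula gives $\Phi=E(wV)+O(EV^2/(\gamma p))$, proving (ii).

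For (iii) put $U=(Z-\mu)'\dot A(Z-\mu)$. The derivative equals $E(wU)+O(E|VU|/(\gamma p))$. Condition on $\|Z\|$ in the first term. In the second use the Cauchy–Schwarz inequality and $(EU^2)^{1/2}=O(1+\|\mu\|^2)$. ∎

Given $\theta=(\mathbf m,\Sigma)$, put
$$\omega_u=(|\Sigma_u|/|\Sigma_{0,u}|)^{1/q},\qquad A_u=\omega_u\Sigma_u^{-1}.$$
Write $\Phi_u(\mathbf m)$ and $\Delta_u(\mathbf m)$ for the values of $\Phi$ and $\Delta$ at $A=\Sigma_{0,u}^{1/2}A_u\Sigma_{0,u}^{1/2}$ and $\mu=\Sigma_{0,u}^{-1/2}\mathbf m_u$. Then

$$L_{F_0}(\theta,s)-L_{F_0}(\theta_0,s)=\frac b\gamma E\,\Phi_u(\mathbf m)\ge0.\tag{S1}$$

**Lemma 2** *If $0<\varepsilon=\varepsilon_p\to0$, then for large $p$ and all $F\in\mathcal F_\varepsilon$,*
$$1-\gamma\sqrt\varepsilon\le\inf_\theta S_F(\theta)\le S_F(\theta_0)\le1+\gamma\sqrt\varepsilon .$$
*The same holds if the losses of some outliers are replaced by 1.*

**Proof.** The function $h_q(s)=E\rho(\chi_q^2/(sc_q))$ decreases, and $h_q(1)=1/2$. For typical $q$ and $s-1=o(\gamma)$ we have $h_q'(s)=-(b+o(1))/\gamma$. Thus $L_{F_0}(\theta_0,1\pm\gamma\sqrt\varepsilon)$ has sign $\mp$ and absolute value at least $(bt+o(1))p\sqrt\varepsilon$. The outliers contribute at most $p\varepsilon$ in absolute value. Now use (S1). ∎

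The next lemma passes from most marginals to the whole matrix. We use it together with the following consequence of the expansion of $\psi$ at 1. For positive definite $A,B$ and $\zeta\le1$,

$$\sum_i\psi(\lambda_i(AB))+\mathbf m'A\mathbf m\le\zeta^2\quad\Longrightarrow\quad\|A^{-1}-B\|_F+\|\mathbf m\|\le C(1+\|B\|)\zeta,\tag{S2}$$

where $C$ is an absolute constant.

**Lemma 3** *Let $G$ be symmetric with $\|G\|\le\kappa_1$ and diagonal entries at least $1/\kappa_1$, and let $\zeta\le1$. Suppose that, with probability at least $1-t^2/4$,*
$$\|\Sigma_u/\omega_u-G_u\|_F+\|\mathbf m_u\|\le\zeta .$$
*Then for large $p$ there is $\omega>0$ with $\|\Sigma/\omega-G\|_F+\|\mathbf m\|\le C\zeta$. Both $C$ and the threshold for $p$ depend only on $t$ and $\kappa_1$.*

**Proof.** Call the patterns in the hypothesis good. Fix a good $u_0$ of size at least $tp/2$, and rescale $\Sigma$ so that $\omega_{u_0}=1$. With probability $1-o(1)$, the set $u\cap u_0$ has at least $t^2p/4$ elements. For a good $u$ with this property, comparison of the diagonals on $u\cap u_0$ gives
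$$|\omega_u-1|\,t\sqrt p/(2\kappa_1)\le(1+\omega_u)\zeta.$$
Hence $|\omega_u-1|\le C\zeta/\sqrt p$, and so $\|\Sigma_u-G_u\|_F\le C\zeta$. For each pair of coordinates, the probability that $u$ is such a pattern and contains the pair is at least $t^2/2$. Taking expectations of the squared norms over these patterns completes the proof. ∎

The last lemma supplies the direction in which the fit is pushed. Let $J=\{1,\dots,k\}$, $\mathbf a=k^{-1/2}(1,\dots,1)'$ and $P=I_k-\mathbf{aa}'$. If $J\not\subset u$, the eigenvalues of $P_{u\cap J}$ lie in $[1/k,1]$. Let $Q_u$ be its inverse, padded with zeros to a $k\times k$ matrix.

**Lemma 4** *For large $k$ there is a symmetric $k\times k$ matrix $Y$ with $\|Y\|=\mathbf a'Y\mathbf a=1$ such that*

*(i) $E[Q_uYQ_u;\,J\not\subset u]$ is a nonnegative multiple of $\mathbf{aa}'$;*

*(ii) $E[\operatorname{tr}(Q_uY);\,1\notin u]\le-\alpha t^2/(2k)$.*

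**Proof.** Let $n$ be the number of missing coordinates in $J$, and take $Y=\mathbf{aa}'-\nu P$. For $n\ge1$ we have $Q_uPQ_u=Q_u$ and
$$\operatorname{tr}(Q_uY)=(k-n)(1/n-\nu).$$
Let $E^*$ refer to the law of $n$ reweighted by $(k-n)1\{n\ge1\}$. This is the binomial law with parameters $k-1$ and $\alpha$, conditioned to be positive. Choose $\nu=E^*(1/n)\in(0,1]$.

By permutation symmetry, the matrix in (i) is a linear combination of $\mathbf{aa}'$ and $P$. Its trace against $P$ is $E[\operatorname{tr}(Q_uY);n\ge1]=0$, so it is a multiple of $\mathbf{aa}'$. The multiple equals its trace against $Y$, which is $E[\operatorname{tr}(Q_uYQ_uY);n\ge1]\ge0$.

Since $\Pr(1\notin u\mid n)=n/k$, the expectation in (ii) equals
$$k^{-1}E[k-n;\,n\ge1]\,\{1-E^*(n)E^*(1/n)\}.$$
The factor before the braces tends to $t$. With $n'$ an independent copy of $n$,
$$E^*(n)E^*(1/n)-1=\frac12E^*\frac{(n-n')^2}{nn'}\ge\frac{\operatorname{Var}^*(n)}{k^2}=\frac{\alpha t+o(1)}k .$$
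This proves (ii). ∎

## 2 Proofs of the Theorems

### 2.1 Proof of Theorem 1 (Lower Bound)

Take $\Sigma_0$ to be a correlation matrix. Let $\mathcal C$ be the compact set of $\theta$ such that $\|\Sigma/\omega-\Sigma_0\|_F+\|\mathbf m\|\le1/(2\kappa)$ for some $\omega>0$. By (S2) and Lemma 3, there is a constant $\Delta_0\in(0,1)$ such that, for large $p$, every $\theta\notin\mathcal C$ satisfies $\Pr(\Delta_u(\mathbf m)>\Delta_0)>t^2/4$.

Let $\varepsilon=C_1/(\gamma p)$, $F\in\mathcal F_\varepsilon$ and $s=S_F(\theta_0)$. Then $L_F(\theta_0,s)=0$, and $s-1=o(\gamma)$ by Lemma 2. For $\theta\notin\mathcal C$, Lemma 1 with $K=1$ and (S1) give

$$L_F(\theta,s)\ge(1-\varepsilon)\frac b\gamma\left(\frac{\Delta_0t^2}4-o(1)\right)-2p\varepsilon .$$

This is positive if $C_1$ is small enough. The set $\{S_F\le s\}$ is then a nonempty closed subset of $\mathcal C$. So minimizers exist, and all of them lie in $\mathcal C$. ∎

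### 2.2 Proof of Theorem 1 (Upper Bound)

It suffices to prove the last assertion of the theorem for large $p$, along an arbitrary sequence of models with

$$p\to\infty,\qquad\varepsilon\to0,\qquad\gamma p\varepsilon\to\infty.\tag{S3}$$

Indeed, if no $C_2$ and $p_0$ worked, there would be a sequence of failures with $p\to\infty$ and $\gamma p\varepsilon\to\infty$. The neighborhoods are nested, so we could lower $\varepsilon$ to $\min\{\varepsilon,(\log p)/(\gamma p)\}$ and obtain a sequence of failures satisfying (S3).

We fix a large integer $k$, depending only on $\alpha$ and $\kappa$, and put
$$\eta=e^{-\sqrt k},\qquad\beta=\eta^{3/4}.$$
We write $X\lesssim Z$ if $|X|\le Ck^CZ$ for a constant $C$ depending only on $\alpha$ and $\kappa$. Every positive power of $\eta$ tends to zero faster than any power of $1/k$, and $t^k$ tends to zero faster than any power of $\eta$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $p\to\infty$ with $k$ fixed.

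**Step 1. The contamination.** Partition the correlation matrix $R$ of $F_0$ according to $J$ and its complement. By scale equivariance we may assume

$$\Sigma_0=\begin{pmatrix}\beta^2R_{11}&\beta R_{12}\\ \beta R_{21}&R_{22}\end{pmatrix},\qquad\text{so that}\quad(\beta^2/\kappa)I\le\Sigma_0\le\kappa I .$$

We pad $\mathbf a$, $P$ and $Y$ with zeros when needed. Define
$$\mathbf f=(p-k)^{-1/2}(1,\dots,1)',\qquad \mathbf y=R_{22}\mathbf f-R_{21}\mathbf a,\qquad \mathbf g=\begin{pmatrix}\beta(1+\mathbf y'\mathbf f)\mathbf a\\ \mathbf y\end{pmatrix},$$
$$G=\Sigma_0+\mathbf{gg}'+P .$$
The norm of $G$ is bounded in terms of $\kappa$, and direct calculation gives

$$\|G_{11}-P\|_F\lesssim\beta^2,\qquad\|G_{21}\|\lesssim\beta,\qquad G_{22}\ge I/\kappa,\qquad G_{21}\mathbf a=\beta G_{22}\mathbf f.\tag{S4}$$

Let $\mathbf x\sim F_0$. Let $\xi_1$ and $\xi_2$ be independent of $\mathbf x$, with mean zero and covariance matrices $\mathbf{gg}'+P$ and $P$ respectively. Forming them as sums of at most $k$ vectors with independent random signs, we may assume $\|\xi_i\|=O(1)$. Put $\varepsilon_1=\varepsilon/(2+\eta)$. The distribution $F_N\in\mathcal F_\varepsilon$ has three groups of outliers:

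1. mass $\varepsilon_1$ distributed as $\mathbf x+\varepsilon_1^{-1/2}\xi_1$;
2. mass $\eta\varepsilon_1$ distributed as $\mathbf x+\varepsilon_1^{-1/2}\xi_2$ with the first coordinate replaced by $N$;
3. mass $\varepsilon_1$ at a point $\mathbf x_N$, chosen in Step 5, whose coordinates all tend to infinity in absolute value with $N$.

Let $L_\infty$ be obtained from $L_{F_N}$ by setting the loss equal to 1 for group 3, and for group 2 when $1\in u$. Let $S_\infty$ be the associated scale. Neither depends on $N$ or $\mathbf x_N$. We have $L_{F_N}\le L_\infty$ everywhere. Equality holds for $\theta$ in a given compact set and bounded $s$, once $N$ is large.

Up to a term that does not depend on $\theta$, $L_\infty(\theta,s)$ equals $(b/\gamma)EW_u(\theta)$, where

$$W_u=(1-\varepsilon)\Phi_u(\mathbf m)+\varepsilon_1E_\xi\Phi_u(\mathbf m-\varepsilon_1^{-1/2}\xi_1)+\eta\varepsilon_11\{1\notin u\}E_\xi\Phi_u(\mathbf m-\varepsilon_1^{-1/2}\xi_2).$$

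For every pattern, $0\le W_u\le O(p)$.

In Steps 2–4 we suppose that $S_\infty$ has a minimizer $\hat\theta=(\hat{\mathbf m},\hat\Sigma)$, and we fix $s=S_\infty(\hat\theta)$. Then $L_\infty(\theta,s)\ge L_\infty(\hat\theta,s)=0$ for all $\theta$, so $\hat\theta$ minimizes $EW_u$. Also $s-1=o(\gamma)$ by Lemma 2.

**Step 2. The minimizer is close to $G$.** Put

$$B_u=(G+\eta1\{1\notin u\}P)_u,\qquad\ell_u=\log\frac{|B_u|}{|\Sigma_{0,u}|},$$
$$\Lambda_u=\sum_i\psi(\lambda_i(A_uB_u))+\mathbf m_u'A_u\mathbf m_u .$$

The matrix $B_u-\Sigma_{0,u}$ is positive semidefinite, with rank at most $k$ and bounded norm. So $0\le\ell_u\le K_0$ for some $K_0$ independent of $p$.

Let $u$ be typical and $\Delta_u(\mathbf m)\le K_0+1$. By (S3),
$$\Delta_u(\mathbf m-\varepsilon_1^{-1/2}\xi_i)=O(1/\varepsilon)=o(\gamma p).$$
Lemma 1(ii) therefore applies to all three terms of $W_u$. Since $|A_u\Sigma_{0,u}|=1$, it gives

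$$W_u=\operatorname{tr}(A_uB_u)-q+\mathbf m_u'A_u\mathbf m_u+o(1)=\ell_u+\Lambda_u+o(1).\tag{S5}$$

If instead $\Delta_u(\mathbf m)>K_0+1$, the first term alone gives $W_u\ge K_0+1-o(1)$. In both cases $W_u\ge\ell_u+\min(\Lambda_u,1)-o(1)$.

Now consider $\theta=(\mathbf 0,G)$ and typical $u$. Here $1\le\omega_u\le e^{K_0/q}$ and $\Delta_u(\mathbf 0)\le q(\omega_u-1)\le K_0+1$, so (S5) applies. Since $P\le G$, the matrix $G_u^{-1}B_u$ has at most $k$ eigenvalues different from 1, all in $[1,1+\eta]$. Hence $\Lambda_u\le k\eta^2/2+o(1)$.

Atypical patterns contribute $o(1)$ to $EW_u$. Comparing $\hat\theta$ with $(\mathbf 0,G)$, we obtain $E\min(\Lambda_u(\hat\theta),1)\le k\eta^2$ for large $p$. By Markov's inequality, $\Lambda_u(\hat\theta)\le4k\eta^2/t^2$ with probability at least $1-t^2/4$. Apply (S2), the bound $\|B_u-G_u\|_F\le\eta\sqrt k$, and Lemma 3. After rescaling $\hat\Sigma$, this gives

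$$\|\hat\Sigma-G\|_F+\|\hat{\mathbf m}\|\lesssim\eta.\tag{S6}$$

**Step 3. A segment leading to a singular matrix.** Let $\Sigma(\sigma)=\hat\Sigma-\sigma Y$ and $\theta_\sigma=(\hat{\mathbf m},\Sigma(\sigma))$. Let $\sigma^*$ be the first $\sigma>0$ at which $\Sigma(\sigma)$ is singular. Since $\mathbf a'Y\mathbf a=1$, we have $\sigma^*\le\mathbf a'\hat\Sigma\mathbf a\lesssim\eta$. So (S6) holds for every $\Sigma=\Sigma(\sigma)$ with $0\le\sigma\le\sigma^*$. With (S4) it gives

$$\|\Sigma-\operatorname{diag}(P,G_{22})\|\lesssim\beta.\tag{S7}$$

The block diagonal matrix has null vector $\mathbf a$, and its other eigenvalues are at least $1/\kappa$. Thus all but the smallest eigenvalue of $\Sigma$ are at least $1/(2\kappa)$. The smallest is $\lesssim\eta$, and it has a unit eigenvector $\mathbf v=(\mathbf v_1',\mathbf v_2')'$ with $\|\mathbf v_1-\mathbf a\|\lesssim\beta$.

The second block row of the eigenvector equation gives $\|G_{21}\mathbf v_1+G_{22}\mathbf v_2\|\lesssim\eta$. By (S4) it follows that $\|\mathbf v_2+\beta\mathbf f\|\lesssim\eta+\beta^2$. For large $k$ this norm is at most $\beta/10$. Consequently at most $0.04p$ coordinates of $\mathbf v_2$ are smaller than $\beta/(2\sqrt p)$ in absolute value.

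Applying this at $\sigma=0$ and at $\sigma=\sigma^*$, we find a set $T$ of at least $0.9p$ coordinates on which both eigenvectors have entries at least $\beta/(2\sqrt p)$ in absolute value. At each endpoint $\Sigma\ge(I-\mathbf{vv}')/(2\kappa)$. The smallest eigenvalue of $\Sigma(\sigma)_u$ is concave in $\sigma$, so

$$\lambda_{\min}(\Sigma(\sigma)_u)\ge\frac{\beta^2\,\#(T\setminus u)}{8\kappa p},\qquad0\le\sigma\le\sigma^*.\tag{S8}$$

Divide the patterns into three classes.

- $\mathcal U_1$ contains the typical patterns with $\#(T\setminus u)\ge\alpha p/2$.
- $\mathcal U_2$ contains the remaining patterns with $T\not\subset u$. By Hoeffding's inequality, its probability decreases faster than any power of $1/p$.
- $\mathcal U_3$ contains the patterns with $T\subset u$. Its probability is at most $t^{0.9p}$.

**Step 4. Outside $\mathcal U_3$, the objective decreases along the segment.** Dots denote derivatives in $\sigma\in[0,\sigma^*)$. We have $|\dot D_u|\le2D_u/\lambda_{\min}(\Sigma_u)$ and $z\rho'(z)=O(1/\gamma)$. Hence, for every pattern,

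$$|\dot W_u|=O(p)/\lambda_{\min}(\Sigma_u).\tag{S9}$$

By (S8), the class $\mathcal U_2$ contributes $o(1)$ to $E\dot W_u$.

Let $u\in\mathcal U_1$ and $M=\Sigma_u^{-1}$. Then $\|M\|\lesssim\beta^{-2}$ by (S8), and $\|\Sigma_u-\Sigma_{0,u}\|_F=O(1)$. It follows that $\omega_u=1+O(p^{-1/2})$ and $\Delta_u(\hat{\mathbf m})=O(1)$. Moreover,
$$\dot A_u=\omega_u\{MY_uM-q^{-1}\operatorname{tr}(MY_u)M\}.$$
As $Y$ has rank at most $k$, the matrix $\Sigma_{0,u}^{1/2}\dot A_u\Sigma_{0,u}^{1/2}$ has bounded trace and bounded Frobenius norm.

Put $X_u=\Sigma_u-B_u-\hat{\mathbf m}_u\hat{\mathbf m}_u'$. Then $\|X_u\|_F\lesssim\eta$, and so $q^{-1}\operatorname{tr}(MX_u)\to0$. Applying Lemma 1(iii) to the three terms of $W_u$, we get

$$\dot W_u=\operatorname{tr}\{\dot A_u(B_u+\hat{\mathbf m}_u\hat{\mathbf m}_u')\}+o(1)=-\operatorname{tr}(MY_uMX_u)+o(1).\tag{S10}$$

The patterns with $J\subset u$ contribute $\lesssim t^k\eta\beta^{-4}\lesssim\eta^{3/2}$ to the expectation of the last trace.

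If $J\not\subset u$, then by (S7) the operator norm distance between $M$ and the inverse of $\operatorname{diag}(P,G_{22})_u$ is $\lesssim\beta$. Since $Y$ is supported on $J$, we may replace $MY_uM$ by $Q_uYQ_u$. This changes the trace by $\lesssim\beta\eta$.

On $u\cap J$, the matrix $X_u$ agrees with $\Sigma_{11}-P-\eta1\{1\notin u\}P$ up to an error of Frobenius norm $\lesssim\beta^2=\eta^{3/2}$. Using $Q_uPQ_u=Q_u$, we conclude that up to an error $\lesssim\eta^{3/2}$ the trace equals

$$\operatorname{tr}\{Q_uYQ_u(\Sigma_{11}-P)\}-\eta1\{1\notin u\}\operatorname{tr}(Q_uY).\tag{S11}$$

Take the expectation of (S11) over all patterns with $J\not\subset u$. Restricting it to $\mathcal U_1$ changes it only by $o(1)$. By Lemma 4(i), the first term gives a nonnegative multiple of $\mathbf a'\Sigma_{11}\mathbf a$, which is nonnegative. By Lemma 4(ii), the second gives at least $\alpha t^2\eta/(2k)$.

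For large $k$ this dominates all the errors of order $\eta^{3/2}$. So for large $p$,

$$E[\dot W_u;\,u\notin\mathcal U_3]\le-\frac{\alpha t^2\eta}{4k},\qquad0\le\sigma<\sigma^*.\tag{S12}$$

The total contribution of $\mathcal U_3$ to $EW_u$ is $O(p\,t^{0.9p})$. Since $\hat\theta$ minimizes $EW_u$, integration of (S12) yields

$$\lambda_{\min}(\hat\Sigma)\le\sigma^*=O(p\,t^{0.9p}).\tag{S13}$$

**Step 5. Breakdown.** We first bound the increase of $W_u$ along the segment more precisely for $u\in\mathcal U_3$. Put $\lambda=\lambda_{\min}(\hat\Sigma_u)$.

If $\lambda>t^{0.3p}$, then by (S13) the smallest eigenvalue stays above $\lambda/2$ along the segment. By (S9) the increase is $O(p^2t^{0.6p})$.

Suppose that $\lambda\le t^{0.3p}$, and let $\mathbf e$ be a corresponding unit eigenvector. By interlacing, the other eigenvalues of $\hat\Sigma_u$ are at least $1/(2\kappa)$. Since $q\ge0.9p\ge10$, there is a constant $c>0$ such that, for all $\mathbf z$,
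$$D_u(\mathbf z,\hat\theta)\ge c\lambda^{-0.9}\{\mathbf e'(\mathbf z_u-\hat{\mathbf m}_u)\}^2.$$
The loss of $\mathbf z$ can increase only if it is below 1 at $\hat\theta$. This confines $\mathbf e'\mathbf z_u$ to an interval of length $O(\sqrt p\,t^{0.135p})$. Every distribution entering $W_u$ has an independent normal summand with covariance at least $(\beta^2/\kappa)I$. Hence the increase of $W_u$ is $O(p^{3/2}t^{0.135p})$.

Multiply these bounds by $\Pr(\mathcal U_3)$, and use (S12) and $b/\gamma=O(\sqrt p)$. We obtain

$$L_\infty(\theta_\sigma,s)\le O(p^{5/2}t^{1.035p}),\qquad0\le\sigma<\sigma^*.\tag{S14}$$

The null vector of $\Sigma(\sigma^*)$ has at least two nonzero entries. It is therefore orthogonal to some vector $\mathbf d$ with no zero entry. Take $\mathbf x_N=\hat{\mathbf m}+N\mathbf d$.

The vector $\mathbf d$ lies in the range of $\Sigma(\sigma^*)$, and $\Sigma(\sigma)\ge(\sigma/\sigma^*)\Sigma(\sigma^*)$. So $\mathbf d'\Sigma(\sigma)^{-1}\mathbf d$ stays bounded as $\sigma\uparrow\sigma^*$, while $|\Sigma(\sigma)|\to0$. In the complete pattern the loss of $\mathbf x_N$ thus tends to 0, whereas $L_\infty$ counts it as 1. By (S3), $\varepsilon_1c_p\to\infty$. Hence (S14) gives, for large $p$ and every $N$,

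$$\limsup_{\sigma\uparrow\sigma^*}L_{F_N}(\theta_\sigma,s)\le O(p^{5/2}t^{1.035p})-\varepsilon_1c_pt^p\le-t^p.$$

For fixed $p$, the function $L_F(\theta,s)$ is Lipschitz in $\log s$, uniformly in $F$ and $\theta$. So there is $s'<s$, independent of $N$, such that for each $N$ some $\theta'$ satisfies $L_{F_N}(\theta',s')<0$. On the other hand, $L_\infty(\cdot,s')>0$ on $\Theta$. Given a compact set $\mathcal C$, we obtain for large $N$

$$L_{F_N}(\theta',s')<0<\min_{\theta\in\mathcal C}L_{F_N}(\theta,s').\tag{S15}$$

It remains to consider the case in which $S_\infty$ has no minimizer. Choose $\theta'$ and $s'$ with $S_\infty(\theta')<s'<\min_{\mathcal C}S_\infty$, and put $\mathbf x_N=(N,\dots,N)'$. The normal component makes $L_\infty$ strictly decreasing in $s$. So (S15) again holds for large $N$.

By (S15), $S_{F_N}$ has no minimizer in $\mathcal C$. ∎

### 2.3 Proof of Theorem 2

As before, we may assume (S3). Using $\Omega$ in place of $\Sigma_0$ amounts to replacing $s$, in pattern $u$, by
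$$s_u=s\,(|\Omega_u|/|\Sigma_{0,u}|)^{1/q}.$$

Adding a coordinate to $u$ multiplies $|\Omega_u|/|\Sigma_{0,u}|$ by a ratio of conditional variances, which lies in $[1/\kappa,\kappa]$. By the bounded differences inequality, $\log(|\Omega_u|/|\Sigma_{0,u}|)$ is within $p^{2/3}$ of its mean, except with probability $O(\exp(-cp^{1/3}))$. We count these exceptional patterns as atypical. After multiplying $\Omega$ by a constant bounded away from zero and infinity, all typical patterns satisfy $s_u/s=1+O(p^{-1/3})$.

The proof of Lemma 2, applied at $s=1\pm(\sqrt\varepsilon+p^{-1/4})$, shows that the minimal scale tends to 1. Steps 2–4 use only that $s_u\to1$ uniformly on typical patterns, since their bounds for the other patterns hold for every value of $s_u$. They therefore hold uniformly over the admissible matrices $\Omega$.

Let $\mathcal C$ be the compact set defined by (2), and take $\mathbf x_N=(N,\dots,N)'$. Choose $N$ so large that $L_{F_N}=L_\infty$ on $\mathcal C$ for $s\le2$ and all admissible $\Omega$, rescaled as above. Now fix $\Omega=\Omega(F_N)$.

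Suppose that $\hat\theta\in\mathcal C$ minimizes $S_{F_N}$. Since $L_{F_N}\le L_\infty$, with equality at $\hat\theta$, it also minimizes $S_\infty$. By (S7) and (S13), the condition number in (2) is at least $c\,t^{-0.9p}/p$ for a constant $c>0$. For large $p$ this contradicts $\hat\theta\in\mathcal C$. ∎

### 2.4 Proof of Theorem 3

Fix $\varepsilon<t/2$. Choose $\zeta>0$ such that $1/2+\zeta<1-\varepsilon$ and $1-\varepsilon-\alpha(1/2+\zeta)>1/2$. Put $\bar c=Ec_q$, and with $h_q$ as in Lemma 2 choose $s$ so that

$$(1-\varepsilon)E[c_q\{1-h_q(s)\}]=(1/2+\zeta)\bar c .$$

Then $L_F(\theta_0,s)\le-\zeta\bar c$ for all $F\in\mathcal F_\varepsilon$.

For fixed $p$, let $\theta_n\in\Theta_\delta$ leave every compact set. Because of the constraint, there is a subsequence along which one of the following holds.

1. The shapes converge, and $|m_j|\to\infty$ for some $j$. Then the expected loss under $F_0$ tends to 1 in every pattern containing $j$.
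2. The coordinates split into two nonempty groups, and the ratio of any variance in the first to any variance in the second tends to infinity. In a pattern meeting both groups, $A_u$ has a fixed determinant and a condition number tending to infinity. So its largest eigenvalue tends to infinity, and the expected loss under $F_0$ tends to 1. Take $j$ in a group of size at most $p/2$. Every pattern containing $j$ meets both groups, apart from a set of probability at most $\alpha^{p/2}$.

In the remaining patterns, Lemma 1(i) shows that the expected loss under $F_0$ is at least $h_q(s)$. Also $\Pr(j\notin u\mid q)=1-q/p$, which equals $\alpha+o(1)$ for typical $q$. Bounding the loss of the outliers below by zero, we find along the subsequence

$$\liminf_n\ \inf_{F\in\mathcal F_\varepsilon}L_F(\theta_n,s)/\bar c\ \ge\ 1-\varepsilon-\alpha(1/2+\zeta)-1/2-o(1).$$

Here $o(1)$ refers to $p\to\infty$ and does not depend on the sequence. The right side is positive for large $p$.

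The sets $\{\theta\in\Theta_\delta:S_F(\theta)\le s\}$ are therefore nonempty, closed and contained in a single compact set. Hence the constrained functional resists $\varepsilon$. ∎
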